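# On the order of the generic error bound exponent for smooth tame interval-valued bilevel problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider bilevel problems on compact sets in which the follower must minimize both endpoints of an interval-valued objective. We ask how well the residual of the reformulation by two optimal value functions controls the distance to the feasible set. The data are tame (for instance, polynomial), and the follower's data are of class $C^3$. No convexity or constraint qualification is assumed.

With $n_1$ leader variables, $n_2$ follower variables and $m_1$ follower constraints, put $\nu=\min\{\sqrt{n_1},n_2,m_1\}$. For almost every small perturbation in an explicit quadratic family, we prove a Hölder error bound with exponent $1/(8\nu+7)$. No exponent above $42/\nu$ can be guaranteed for this family. Given enough leader variables, the decay in $n_2$ and $m_1$ persists on open sets of smooth data. Under lower-level linear independence, the optimal generic exponent is $1/3$. For Lipschitz leader objectives, the bounds characterize local LU-optimal solutions by an exact penalty.

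**Mathematics Subject Classification.** 49J53, 90C26, 90C31, 90C46.

**Keywords.** Bilevel optimization, Interval-valued objective, Error bound, Optimal value function, Genericity.

## 1. Introduction

In a bilevel problem, a leader chooses $x$ and a follower answers with a solution $y$ of an optimization problem depending on $x$. One obtains a one-level problem by requiring that the follower's cost not exceed its optimal value. This constraint is degenerate. Optimality conditions and penalty methods therefore depend on knowing how far from the feasible set a point can be if it nearly satisfies the constraint.

Ye and Zhu [16] introduced partial calmness to handle this degeneracy. It is restrictive even for convex followers [10], although Ke *et al.* [14] proved it generic for a combined reformulation with one leader variable. Jiang *et al.* [13] showed that small perturbations cannot in general secure the usual lower-level regularity conditions at every $x$. For continuous subanalytic residuals, the Łojasiewicz inequality gives error bounds with an unspecified exponent [15]. The explicit exponents used for polynomial followers in [12] depend on the degree and decay exponentially with the dimension. Beck *et al.* [1] showed that tiny residuals can hide large errors even in small problems.

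Dempe, Gadhi and Ohda [7] studied an interval-valued bilevel model, which we consider on a compact set $X\times Y\subset\mathbb R^{n_1}\times\mathbb R^{n_2}$:

$$
(\mathrm{IVP}):\quad \min_{x,y}\ [F_L(x,y),F_U(x,y)]\quad\text{s.t.}\quad x\in X,\quad G_j(x,y)\le0\ \ (j\in J),\quad y\in\psi(x).
$$

Here $\psi(x)$ is the set of common minimizers of $f_L(x,\cdot)$ and $f_U(x,\cdot)$ over

$$
\Xi(x)=\{y\in Y: g_i(x,y)\le0,\ i\in I\},
$$

where $I=\{1,\dots,m_1\}$ and $J=\{1,\dots,m_2\}$. Let $\Omega$ be the feasible set of (IVP). A point is a *local LU-optimal solution* if it locally minimizes both $F_L$ and $F_U$ on $\Omega$. The convention $f_L\le f_U$ plays no role below, since a constant can be added to $f_U$.

Let $V_L(x)$ and $V_U(x)$ be the infima of $f_L(x,\cdot)$ and $f_U(x,\cdot)$ over $\Xi(x)$, with $\inf\emptyset=+\infty$. Then $\Omega$ is the zero set of the residual

$$
r=\max\Big\{0,\ \max_{j}G_j,\ \max_i g_i,\ f_L-V_L,\ f_U-V_U\Big\}.
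$$

In [7], multiplier rules are derived by assuming an Abadie condition for this system. Deepan *et al.* [6] recently proved upper semicontinuity and generic continuity of such "ideal" solutions, without rates. We determine how regular the system is for typical data, in the sense of an estimate

$$
\operatorname{dist}((x,y),\Omega)\le C\,r(x,y)^\theta .
$$

For tame problems with $C^3$ lower-level data, and for the perturbations described in Section 3, the best exponent that can be guaranteed generically satisfies

$$
\frac1{8\nu+7}\le\theta^*\le\frac{42}{\nu},\qquad \nu=\min\{\sqrt{n_1},\,n_2,\,m_1\}.
$$

The first inequality is independent of the degree and needs neither a constraint qualification nor continuity of $V_L$ and $V_U$. The second shows that the model of [7] has no dimension-free exponent.

The passage from perturbations to generic properties uses Ioffe's Sard theorem [11], in the spirit of [9]. There are two new ingredients. One is a variational principle that makes a common approximate minimizer of two functions exact under shared constraints. The other is a construction in which the two endpoints alternately pass an inconsistency down to smaller scales.

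Section 2 collects the tools from tame geometry. Section 3 proves the error bounds, their consequences for optimality, and their sharpness. Section 4 concludes.

## 2. Preliminaries

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_1$ for the $\ell_1$-norm, $\|A\|$ for the operator norm and $A^+$ for the Moore–Penrose inverse. The letters $c,C$ denote positive constants that may change from line to line. We write $a\asymp b$ if $cb\le a\le Cb$.

Fix an o-minimal structure on the real field, and call its definable sets and functions *tame* [8]. The reader may take "tame" to mean semialgebraic. We use the following standard facts.

- Sets described by first-order formulas in tame data are tame.
- Projections do not increase dimension. A tame set whose fibres have dimension at most $a$, over a base of dimension $b$, has dimension at most $a+b$.
- A tame set of less than full dimension has a closure of measure zero.
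- If $S\subset\mathbb R^a\times\mathbb R^b$ is tame, its fibres satisfy $(\operatorname{cl}S)_p=\operatorname{cl}(S_p)$ for all $p$ outside a tame set of dimension less than $a$. This follows from the trivialization theorem [8, Ch. 9].

A set-valued map $T$ is *metrically regular* at a point $(\bar w,\bar p)$ of its graph if, for some $L$, we have $\operatorname{dist}(w,T^{-1}(p))\le L\operatorname{dist}(p,T(w))$ for all $(w,p)$ near that point.

**Lemma 1** ([11]). *Let $T:\mathbb R^b\rightrightarrows\mathbb R^a$ have a closed tame graph. For all $p$ outside a tame set of dimension less than $a$, the map $T$ is metrically regular at every $(w,p)$ with $p\in T(w)$.*

**Lemma 2.** *Let $Z\subset\mathbb R^b$ be compact and let $S\subset\mathbb R^a\times Z$ be tame. For every $p$ outside a closed set of measure zero there is $L$ such that*

$$
\operatorname{dist}(w,S_p)\le L|p'-p|\qquad\text{for all $p'$ near $p$ and all }w\in S_{p'}.
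$$

*Proof.* Put $T(w)=\{p:(p,w)\in\operatorname{cl}S\}$. Take $p$ outside the exceptional set of Lemma 1 and such that $T^{-1}(p)=\operatorname{cl}(S_p)$. Finitely many neighborhoods of metric regularity cover this compact fibre. Since $\operatorname{cl}S$ is closed and $Z$ is compact, they also cover $S_{p'}$ for $p'$ near $p$. Finally, $\operatorname{dist}(p,T(w))\le|p-p'|$ for $w\in S_{p'}$. □

**Definition 3.** Problem (IVP) satisfies $\mathrm{EB}(\theta)$ if there are $C,\varepsilon_0>0$ such that $\operatorname{dist}(w,\Omega)\le Cr(w)^\theta$ for all $w\in X\times Y$ with $r(w)\le\varepsilon_0$.

If $\Omega\neq\emptyset$, the estimate extends to all of $X\times Y$ after increasing $C$. If $\Omega=\emptyset$, it says that $r$ is bounded away from zero.

## 3. Error bounds and optimality conditions

We use the following assumptions.

**Assumption 1.**

- $X$ is compact and $Y$ is a closed ball.
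- $f_L$, $f_U$ and the $g_i$ are of class $C^3$ near $X\times Y$.
- $\max_i g_i>0$ on $X\times\operatorname{bd}Y$, so the constraint $y\in Y$ is never active.

**Assumption 2.** The set $X$ and the restrictions of $f_L,f_U,g_i,G_j$ to $X\times Y$ are tame.

Define the *rank deficiency* $\kappa$ as the largest value of

$$
\min\{|I'|,n_2\}-\operatorname{rank}D_yg_{I'}(x,y),
$$

where $x\in X$, $y\in\Xi(x)$ and $I'$ is any set of constraints active at $(x,y)$. Put $\kappa=0$ if there are no such points. We say that LICQ holds if the active gradients $\nabla_yg_i(x,y)$ are linearly independent at all these points.

Let $\mathcal Q$ be the space of functions $y\mapsto\alpha+\langle a,y\rangle+\beta|y|^2$. This space is invariant under translations of $y$.

**Proposition 4.** *Under Assumption 1, let*

*(a) $\theta=1/(8\kappa+7)$, or*

*(b) $\theta=1/3$, provided that LICQ holds.*

*There are $C,\varepsilon_0>0$ with the following property. Suppose that $0<\varepsilon\le\varepsilon_0$ and that $(x,y)\in X\times Y$ satisfies*

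$$
g_i(x,y)\le\varepsilon\quad(i\in I),\qquad f_k(x,y)\le V_k(x)+\varepsilon\quad(k=L,U).
$$

*Then there are $q_L,q_U,q_i\in\mathcal Q$ of norm at most $C\varepsilon^\theta$ such that $y$ belongs to*

$$
\widehat\Xi=\{z\in Y:g_i(x,z)+q_i(z)\le0,\ i\in I\}
$$

*and minimizes both $f_L(x,\cdot)+q_L$ and $f_U(x,\cdot)+q_U$ over this set.*

*Proof.* By compactness there is $c_0\in(0,1]$ such that the following holds at all points of $X\times Y$ with $\max_i g_i\le c_0$.

- The distance from $y$ to $\operatorname{bd}Y$ is at least $c_0$.
- If $g_i\ge-c_0$ for $i\in I'$, at most $\kappa$ of the $\min\{|I'|,n_2\}$ singular values of $D_yg_{I'}$ are below $c_0$. Under LICQ, this matrix has a right inverse of norm at most $1/c_0$.

Suppress $x$, translate $y$ to $0$, and normalize $f_L(0)=f_U(0)=0$. Let $f$ be either endpoint, so that $f\ge-\varepsilon$ on $\Xi$. We construct $\widehat\Xi$ independently of $f$.

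The construction uses a large constant $K$ and a small number $\delta$. The constants in the error estimates depend only on the data. We choose $K$ larger than these constants, and then choose $\varepsilon_0$ small.

**Case (a).** Define $\delta$ by $\varepsilon=c_0^2\delta^{8\kappa+7}$. There are four steps.

*Step 1: rounding the Jacobian.* Let $I'=\{i:g_i(0)\ge-\delta\}$ and $A_0=Dg_{I'}(0)$. One of the $\kappa+1$ intervals $[c_0\delta^{4j+4},c_0\delta^{4j})$, $0\le j\le\kappa$, contains no singular value of $A_0$. Let $\sigma$ be its right endpoint. Obtain $A$ from $A_0$ by replacing the singular values below $\sigma$ by zero. Then

$$
\|A-A_0\|\le\delta^4\sigma,\qquad\|A^+\|\le1/\sigma,\qquad\varepsilon\le\delta^7\sigma^2,\qquad\sigma\le1.
$$

For $i\in I'$ put $h_i(z)=g_i(z)-g_i(0)+((A-A_0)z)_i$. On $Y$ we have

$$
|h_i(z)-(Az)_i|\le C_1|z|^2,\qquad g_i(z)\le h_i(z)+\varepsilon+\delta^4\sigma|z|. \tag{1}
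$$

*Step 2: the new constraints.* Set

$$
\ell(z)=-\sum_{i\in I'}(Az)_i,\qquad \pi(z)=2\ell(z)+(4m_1C_1+1)|z|^2,\qquad W(z)=|Az|+|z|^2 .
$$

Define $\widehat\Xi$ by the constraints $h_i+K\delta\pi\le0$ for $i\in I'$ and $g_i+\delta\le0$ for $i\notin I'$. These are perturbations in $\mathcal Q$ of size $O(K\delta)$, and $0\in\widehat\Xi$.

For $z\in\widehat\Xi$, (1) gives $(Az)_i\le C_1|z|^2+2K\delta\|Az\|_1$. Therefore

$$
\|Az\|_1=\ell(z)+2\sum_{i\in I'}\max\{(Az)_i,0\}\le\ell(z)+2m_1C_1|z|^2+4m_1K\delta\|Az\|_1 .
$$

When $8m_1K\delta\le1$, it follows that

$$
\pi\ge W\quad\text{and}\quad h_i\le-K\delta W\quad(i\in I')\qquad\text{on }\widehat\Xi. \tag{2}
$$

It suffices to find a vector $b$ with $|b|\le C\delta$ and

$$
f(z)-\langle b,z\rangle\ge-C\delta W(z)\qquad(z\in\widehat\Xi). \tag{3}
$$

Indeed, $0$ then minimizes $f-\langle b,\cdot\rangle+C\delta\pi$ over $\widehat\Xi$.

Call a nonzero $z\in\widehat\Xi$ *far* if $W(z)\ge\delta^2\sigma^2$, and *near* otherwise. At a far point, $|z|\le W(z)/(\delta\sigma)$ and $\varepsilon\le\delta^5W(z)$. By (1) and (2), such a point satisfies

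$$
g_i(z)\le-(K-1)\delta W(z)\quad(i\in I'),\qquad g_i(z)\le-\delta\quad(i\notin I'). \tag{4}
$$

Hence $z\in\Xi$ and $f(z)\ge-\delta W(z)$. If there are no near points, (3) holds with $b=0$.

Otherwise, define $b$ by

$$
\nabla f(0)=A^\top\lambda+b,\qquad\lambda\in\operatorname{range}A,\quad b\in\ker A .
$$

Note that $|\lambda|\le C/\sigma$.

*Step 3: near points.* Let $z$ be near and write $W=W(z)$. Decompose $z=u+w$ with $w=A^+Az$ and $u\in\ker A$. Then $|u|\le\sqrt W$ and $|w|\le W/\sigma\le\delta\sqrt W$.

We transport $z$ to the scale $s=\delta^3\sigma$ along a parabola, as in classical second-order theory [2]. Put

$$
z'=tu+t^2w-\delta s\,\frac b{|b|},\qquad t=\pm\frac s{\sqrt W}.
$$

The sign is chosen so that $t\langle b,u\rangle\le0$, and the last term is omitted if $b=0$. We have

$$
|tu|\le s,\qquad |z'-tu|\le2\delta s,\qquad Az'=t^2Az .
$$

Let $H_i$ be the quadratic Taylor term of $g_i$ at $0$. For $i\in I'$,

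$$
h_i(z)=(Az)_i+H_i(u)+O(\delta W),\qquad h_i(z')=t^2\big((Az)_i+H_i(u)\big)+O(\delta s^2).
$$

Since $\varepsilon\le\delta s^2$ and $\delta^4\sigma=\delta s$, (1) and (2) give $g_i(z')\le(C-K)\delta s^2\le0$. The remaining constraints hold, and $z'\in Y$, because $|z'|\le3\delta^3$. Thus $z'\in\Xi$ and $f(z')\ge-\delta s^2$.

The same two expansions apply to $f-\langle b,\cdot\rangle$, whose linear part is $\langle\lambda,A\,\cdot\rangle$. Also $\langle b,z'\rangle\le-\delta s|b|$. Consequently,

$$
f(z)-\langle b,z\rangle\ge\Big(\frac{\delta|b|}{s}-C\delta\Big)W.
$$

This proves (3) at near points. The left side is at most $(|\lambda|+C)W$, so the existence of a near point also gives

$$
|b|\le C(1+|\lambda|)\delta^2\sigma\le C\delta^2. \tag{5}
$$

*Step 4: far points.* Let $z$ be far. If $|\lambda|\le1$, then (5) gives $|\langle b,z\rangle|\le C\delta W(z)$, and (3) follows.

If $|\lambda|>1$, put $e=-\langle b,z\rangle A^+\lambda/|\lambda|^2$. Then $A_0e=Ae$, and (5) gives

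$$
|Ae|\le C\delta^2\sigma|z|\le C\delta W(z),\qquad|e|\le C\delta^2|z|,\qquad\langle\nabla f(0),e\rangle=-\langle b,z\rangle .
$$

Replacing $z$ by $z+e$ changes $g_i$ by $O(\delta W(z))$ for $i\in I'$, and by $O(\delta^2)$ for $i\notin I'$. By (4), $z+e\in\Xi$. Therefore

$$
-\delta W(z)\le f(z+e)=f(z)-\langle b,z\rangle+O(\delta^2|z|^2),
$$

which proves (3).

**Case (b).** Let $\delta=\varepsilon^{1/3}$ and $I'=\{i:g_i(0)\ge-K\delta\}$. Define $\widehat\Xi$ by

$$
g_i(z)-g_i(0)+K\delta|z|^2\le0\quad(i\in I'),\qquad g_i(z)+K\delta\le0\quad(i\notin I').
$$

As in the smooth variational principle [3], put $\tilde f=f+\delta|\cdot|^2$ and $\tilde g_i=g_i+\delta|\cdot|^2$. Let $y'$ minimize $\max\{\tilde f,\max_i\tilde g_i\}$ on $Y$, with value $\mu$. The function $\max\{f,\max_ig_i\}$ is at least $-\varepsilon$ on $Y$ and at most $\varepsilon$ at $0$. Hence $|\mu|\le\varepsilon$ and $|y'|\le\sqrt2\,\delta$.

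By LICQ there is a matrix $E=O(\delta)$ with $D\tilde g_{I'}(y')(\mathrm{Id}+E)=Dg_{I'}(0)$. Put $\Phi(z)=y'+z+Ez$. For $z\in\widehat\Xi$, the segment $[0,z]$ stays at distance at least $c_0$ from $\operatorname{bd}Y$, so $\Phi$ maps it into $Y$.

On this segment, the Hessians of $\tilde g_i\circ\Phi-g_i$ and $\tilde f\circ\Phi-f$ are $O(\delta)$. Thus, for a vector $b=O(\delta)$ independent of $z$,

$$
\begin{aligned}
\tilde g_i(\Phi(z))-\tilde g_i(y')&=g_i(z)-g_i(0)+O(\delta|z|^2)\qquad(i\in I'),\\
\tilde f(\Phi(z))-\tilde f(y')&=f(z)-\langle b,z\rangle+O(\delta|z|^2).
\end{aligned}
$$

For $i\notin I'$ we have $\tilde g_i(\Phi(z))\le(C-K)\delta$. So $\tilde g_i(\Phi(z))<\mu$ for all $i\in I$ whenever $0\neq z\in\widehat\Xi$. This forces $\tilde f(\Phi(z))\ge\mu\ge\tilde f(y')$. Hence $0$ minimizes $f-\langle b,\cdot\rangle+C\delta|\cdot|^2$ over $\widehat\Xi$. □

**Remark 5.** Case (b) shows where the second endpoint matters. Whatever the rank, $y'$ exactly minimizes $\tilde f$ subject to $\tilde g_i-\mu+\delta|\cdot-y'|^2\le0$. But $f_L$ and $f_U$ produce different points $y'$. Theorem 10 shows that reconciling them can require a much larger perturbation.

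We now define the perturbations. An element $p$ of $\mathcal P=\mathcal Q^{m_1+2}\times\mathbb R^{m_2}$ adds a function in $\mathcal Q$ to each of $f_L,f_U,g_i$, and a constant to each $G_j$. Denote the resulting problem by $(\mathrm{IVP}^p)$ and its feasible set by $\Omega^p$. The $p$ that preserve Assumption 1 form an open neighborhood $\mathcal P_0$ of $0$.

**Theorem 6.** *Let Assumptions 1 and 2 hold, and put $\nu=\min\{\sqrt{n_1},n_2,m_1\}$. For every $p\in\mathcal P_0$ outside a closed set of measure zero, the rank deficiency $\kappa$ of $(\mathrm{IVP}^p)$ is at most $\nu$, and $(\mathrm{IVP}^p)$ satisfies $\mathrm{EB}(1/(8\kappa+7))$. If $(\mathrm{IVP}^p)$ also satisfies LICQ, then it satisfies $\mathrm{EB}(1/3)$.*

*Proof.* We first prove the error bound and then bound $\kappa$.

– Apply Lemma 2 to the tame set $\{(p,w):w\in\Omega^p\}$, and fix a nonexceptional $p\in\mathcal P_0$. Let $w$ have a small residual $\varepsilon>0$ for $(\mathrm{IVP}^p)$. Apply Proposition 4 to this problem and subtract $\varepsilon$ from each leader constraint. We obtain $p'$ with $w\in\Omega^{p'}$ and $|p'-p|\le C\varepsilon^\theta$. Lemma 2 gives $\operatorname{dist}(w,\Omega^p)\le LC\varepsilon^\theta$.

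– Fix $I'\subset I$ with $|I'|=k$, and an integer $\rho<\min\{k,n_2\}$. For each $(x,y)$, the affine map

$$
p\mapsto\big(g^p_{I'}(x,y),\,D_yg^p_{I'}(x,y)\big)
$$

is surjective. So the triples $(x,y,p)$ with $g^p_{I'}=0$ and $\operatorname{rank}D_yg^p_{I'}=\rho$ form a tame set of dimension at most

$$
n_1+n_2+\dim\mathcal P-k-(k-\rho)(n_2-\rho).
$$

Discard the closure of its projection to $\mathcal P$ whenever this number is less than $\dim\mathcal P$. In the remaining cases, $a=k-\rho\ge1$ and $b=n_2-\rho\ge1$ satisfy

$$
n_1\ge ab+a-b=(a-1)(b+1)+1\ge\min\{a,b\}^2.
$$

Thus $\kappa\le\sqrt{n_1}$. The bound $\kappa\le\min\{n_2,m_1\}$ is immediate. □

The next result applies to every problem furnished by Theorem 6. Given $\bar w=(\bar x,\bar y)\in\Omega$, we use the scalarization of [7],

$$
\phi=\min\{F_L-F_L(\bar w),\,F_U-F_U(\bar w)\}.
$$

We write $\partial^c$ for the Clarke subdifferential and $\mathbb B$ for the closed unit ball.

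**Corollary 7.** *Suppose that Assumption 1 and $\mathrm{EB}(\theta)$ hold with $0<\theta<1$, and that $F_L,F_U$ are Lipschitz.*

*(a) The point $\bar w$ is a local LU-optimal solution if and only if, for some $K>0$, it locally minimizes $\phi+Kr^\theta$ on $X\times Y$.*

*(b) Let $\bar w$ be such a solution, with $\bar x\in\operatorname{int}X$. Suppose that the $G_j$ are Lipschitz near $\bar w$ and that $V_L,V_U$ are Lipschitz near $\bar x$. For every small $\tau>0$ there is a point within distance $\tau$ of $\bar w$ at which*

$$
0\in\sum_{k=L,U}\Big(\lambda_k\partial^cF_k+\gamma_k\big(\nabla f_k-\partial^cV_k\times\{0\}\big)\Big)+\sum_j\alpha_j\partial^cG_j+\sum_i\beta_i\nabla g_i+\tau\mathbb B .
$$

*Only constraints active at $\bar w$ occur, all multipliers are nonnegative, and $\lambda_L+\lambda_U=1$. The other multipliers have sum $O(\tau^{2-2/\theta})$.*

*Proof.* (a) Local LU-optimality means that $\phi\ge0$ on $\Omega$ near $\bar w$. If $L$ is a Lipschitz constant of $\phi$, this gives $\phi\ge-L\operatorname{dist}(\cdot,\Omega)\ge-LCr^\theta$ near $\bar w$. The converse holds because $r=0$ on $\Omega$.

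(b) With $\Lambda=K^{1/\theta}\tau^{2-2/\theta}$ we have $Kr^\theta\le\tau^2+\Lambda r$. So $\bar w$ minimizes $\phi+\Lambda r$ up to $\tau^2$ on a fixed ball. Ekeland's principle gives a point within distance $\tau$ at which $0\in\partial^c(\phi+\Lambda r)+\tau\mathbb B$. The sum, maximum and minimum rules of [4] finish the proof. □

The exponent under LICQ cannot be improved.

**Example 8.** Let $Y=[-2,2]$ and $J=\emptyset$. Let $X$ be a small ball around $0$ in $\mathcal Q^3$, with elements $x=(x_L,x_U,x_1)$. Put

$$
f_L=y^3+x_L(y),\qquad f_U=y^2+5+x_U(y),\qquad g_1=y^2-y+x_1(y).
$$

LICQ holds for every small $p$. For small $s>0$, the leader can cancel $p$ and obtain, up to constants in the objectives, $f_L=(y-s)^3$, $f_U=(y-s)^2$ and $\Xi=[0,1]$. The residual at $y=s$ is then $s^3$.

Suppose that $(x',y')\in\Omega^p$ lies at distance $o(s)$ from this point. The left endpoint $e$ of $\Xi(x')$ is $o(s)$. The point $y'=s+o(s)$ is interior, so $\partial_yf_L=0$ there, and $\partial_y^2f_L=o(s)$. Hence

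$$
f_L(x',e)-f_L(x',y')=-s^3+o(s^3)<0,
$$

a contradiction. Thus $\mathrm{EB}(\theta)$ fails for every $\theta>1/3$ and every small $p$.

To treat the general case, put

$$
M=\begin{pmatrix}1&1\\1&-1\end{pmatrix},\qquad\text{so that}\qquad\langle u,Mv\rangle\le\|u\|_1\|v\|_1 .
$$

After a linear change of variables, this is the inequality of Clauser, Horne, Shimony and Holt [5]. We will exploit its many cases of equality.

For even $n$ and $z=(z^1,\dots,z^n,w)\in(\mathbb R^2)^n\times\mathbb R^\ell$, define

$$
B^0_k(z)=2z^k_1z^k_2,\qquad q^0(z)=\sum_{k\text{ odd}}\big(|z^k|^2+|z^{k+1}|^2-2\langle z^k,Mz^{k+1}\rangle\big).
$$

Then $q^0+\sum_k|B^0_k|\ge0$. Call $\{k,k+1\}$, with $k$ odd, a *couple*. The next lemma says that a perturbation preserving this inequality must give the two members of each couple gradients of comparable size, after small row operations. Different couples may have very different sizes.

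For a covector $\xi=(\xi',\xi_w)$, where $\xi_w$ is its $w$-component, write $|\xi|_\omega=|\xi'|+|\xi_w|/\omega$. The extra variables $w$ are needed only for the induction.

**Lemma 9.** *Given $n$, $\ell$ and $K\ge1$, there are $C,\omega_0>0$ such that the following holds for $0<\omega\le\omega_0$. Let $q,B_1,\dots,B_n$ be $C^2$ functions on a ball $|z|\le R$ that vanish at $0$. Suppose that their Hessians are within $K\omega^2$ of those of $q^0,B^0_1,\dots,B^0_n$, and that*

$$
q+\sum_k|B_k|\ge0,\qquad \|A\|\le K\omega R,\quad\text{where }A=DB(0).
$$

*Then there are a matrix $T$ with $\|T-\mathrm{Id}\|\le C\omega$ and numbers $s_k\ge0$, equal on each couple, such that*

$$
C^{-1}\max_ks_k|\lambda_k|\le|A^\top T\lambda|_\omega\le C\max_ks_k|\lambda_k|\qquad(\lambda\in\mathbb R^n).
$$

*Proof.* We use induction on $n$, for all $\ell$ and $K$. The cases $n=0$ and $A=0$ are trivial.

Replacing each function $\varphi$ by $\|A\|^{-2}\varphi(\|A\|\,\cdot)$, we may assume that $\|A\|=1$ and $R\ge1/(K\omega)$. First-order optimality at $0$ gives $\nabla q(0)=-A^\top\lambda^0$ for some $\lambda^0\in[-1,1]^n$.

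*Step 1: $A$ is almost block diagonal.* For one couple and $s\in\{0,\pm\frac12\}$, consider the *test pairs* $(v,\lambda)\in\mathbb R^4\times\mathbb R^2$ given by

$$
\begin{aligned}
v&=\big((2,0),(1+s,1-s)\big),&\lambda&=(s,1),\\
v&=\big((0,2),(1+s,s-1)\big),&\lambda&=(s,-1),
\end{aligned}\tag{6}
$$

and those obtained by exchanging the two members of the couple. The test vectors span $\mathbb R^4$, and the test multipliers affinely span $\mathbb R^2$.

Choose a test pair $(v_j,\lambda^{(j)})$ and a number $c_j\in[1,2]$ for each couple $j$. Choose also $w$ with $|w|\le1$. Assemble these into $v=(c_1v_1,c_2v_2,\dots,w)$ and $\lambda\in\mathbb R^n$. Direct substitution shows the following.

- The points $\pm v$ are critical points of the quadratic form $q^0+\sum_k\lambda_kB_k^0$.
- If $B^0_k(v)\ne0$, then $\lambda_k=\operatorname{sign}B_k^0(v)$.
- The $B^0_k$ that vanish at $v$ have linearly independent gradients there.

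Put $\rho=c/\omega$ with $c$ small. On a fixed ball containing all these points in its interior, each of our functions satisfies

$$
\varphi^\rho(z):=\rho^{-2}\varphi(\rho z)=\varphi^0(z)+\rho^{-1}\langle\nabla\varphi(0),z\rangle+O(\omega^2)
$$

in the $C^1$ norm. The implicit function theorem gives points $z=\pm v+O(\omega)$ at which $B_k^\rho=0$ for every $k$ with $B^0_k(v)=0$. At these points,

$$
0\le q^\rho+\sum_k|B_k^\rho|=q^\rho+\sum_k\lambda_kB^\rho_k=\pm\rho^{-1}\langle\lambda-\lambda^0,Av\rangle+O(\omega^2).
$$

Thus $\langle\lambda-\lambda^0,Av\rangle=O(\omega)$.

Varying the $c_j$ and $w$ gives the same estimate with $v$ replaced by a single $v_j$, or by $w$, extended by zeros. Now vary the test pair of a couple $i\ne j$, or of any couple $i$ in the case of $w$. The spanning properties show that the rows of couple $i$ have entries $O(\omega)$ outside the four columns of that couple.

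Write the two rows of one couple, restricted to its own columns, as $\alpha=(\alpha',\alpha'')$ and $\beta=(\beta',\beta'')$. Let $\lambda^0_1,\lambda^0_2$ be the corresponding entries of $\lambda^0$. For the two families $v(s)$ in (6), the quadratic polynomials

$$
s\mapsto\big\langle(s-\lambda_1^0)\alpha+(\pm1-\lambda_2^0)\beta,\ v(s)\big\rangle
$$

are $O(\omega)$ at three points. Hence their coefficients are $O(\omega)$.

The coefficients of $s^2$ are $\langle\alpha'',(1,\mp1)\rangle$, so $\alpha''=O(\omega)$. The coefficients of $s$ then give $|\alpha'|\le C|\beta''|+O(\omega)$. By symmetry, $\beta'=O(\omega)$ and $|\beta''|\le C|\alpha'|+O(\omega)$.

Since $\|A\|=1$, some couple has $|\alpha'|\asymp|\beta''|\asymp1$. We may assume that it is $\{1,2\}$.

*Step 2: eliminating this couple.* In the first two blocks choose orthonormal coordinates $(\zeta_1,w_1')$ and $(\zeta_2,w'_2)$, with $\zeta_1$ along $\alpha'$ and $\zeta_2$ along $\beta''$. Substitute $w'=\omega\hat w$ and put $u=(z^3,\dots,z^n,w,\hat w)$.

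Take a small constant $c_1$ and a much smaller constant $c_2$. On the region $|\zeta|\le c_1$, $|u|\le c_2/\omega$, each of our functions satisfies

$$
D_\zeta\varphi=O(1),\qquad D^2_{\zeta\zeta}\varphi=O(1),\qquad D^2_{\zeta u}\varphi=O(\omega).
$$

Moreover, $D^2_{uu}\varphi$ is within $O(\omega^2)$ of the model Hessian with the first couple deleted. For $B_1$ and $B_2$ that model Hessian is zero. On the same region, $D_u(B_1,B_2)=O(\omega)$, and $D_\zeta(B_1,B_2)$ is close to $\operatorname{diag}(|\alpha'|,|\beta''|)$.

The contraction principle therefore solves $B_1=B_2=0$ by a $C^2$ function $\zeta(u)$ on $|u|\le c_2/\omega$, with $\zeta(0)=0$. Implicit differentiation gives

$$
D\zeta=O(\omega),\qquad D^2\zeta=O(\omega^2).
$$

By the chain rule, the restrictions of $q,B_3,\dots,B_n$ to this graph satisfy the hypotheses with $n-2$, $\ell+2$ and a larger $K$.

*Step 3: assembling the estimate.* Partition the rows of $A$ into the first couple and the rest, and its columns according to $(\zeta,u)$. The matrix $A_{11}$ and its inverse are bounded, while $A_{12}$ and $A_{21}$ are $O(\omega)$. A row operation $S=\mathrm{Id}+O(\omega)$ gives

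$$
SA=\begin{pmatrix}A_{11}&A_{12}\\0&A'\end{pmatrix},\qquad A'=A_{22}-A_{21}A_{11}^{-1}A_{12}.
$$

Here $A'$ is the Jacobian at $0$ of the restricted functions $B_3,\dots,B_n$.

Since $w'=\omega\hat w$, the original norm $|\xi|_\omega$ is uniformly equivalent to $|\xi_\zeta|+|\xi_u|_\omega$. The rows of $A_{12}$ are bounded in the latter norm. Hence, for $\lambda=(\lambda',\lambda'')\in\mathbb R^2\times\mathbb R^{n-2}$,

$$
|A^\top S^\top\lambda|_\omega\asymp|\lambda'|+|A'^\top\lambda''|_\omega .
$$

The induction hypothesis provides $T'$ and $s_3,\dots,s_n$ for $A'$. Take $T=S^\top\operatorname{diag}(\mathrm{Id},T')$ and $s_1=s_2=1$. □

**Theorem 10.** *Let $N\ge1$, $n_2=12N+6$, $m_1=8N+5$ and $J=\emptyset$.*

*(a) There is a polynomial problem satisfying Assumptions 1 and 2, with $n_1\le n_2^2$, such that for every small $p$ the problem $(\mathrm{IVP}^p)$ violates $\mathrm{EB}(\theta)$ for all $\theta>7/(2N+14)$.*

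*(b) With more leader variables, there is a polynomial problem satisfying Assumptions 1 and 2 for which the same failure occurs after every sufficiently small $C^{2N+10}$ perturbation of the lower-level data.*

*In both cases, the lower-level Mangasarian–Fromovitz condition holds at every $y\in\Xi(x)$, for every $x\in X$.*

*Proof.* There are four steps.

*Step 1: the model.* Put $n=4N+2$. Form a cycle on $n$ vertices from two directed paths, of lengths $N$ and $3N+2$, that run from a source $o$ to a common sink. Color the edges alternately $L$ and $U$ around the cycle. Each vertex then meets one edge of each color.

The follower's variable is $y=(z^k,t_k)_{k=1}^n\in(\mathbb R^2\times\mathbb R)^n$, and $Y$ is the ball of radius $2$. The model constraints are

$$
g_k^\pm=(z_1^k\pm z_2^k)^2-t_k\le0,\qquad g_0=|y|^2-1\le0 .
$$

For a parameter $\delta\ge0$ and an edge $k\to l$, put

$$
E_{kl}=\delta^2t_k+t_l-2\delta\langle z^k,Mz^l\rangle .
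$$

The model objectives $f_L$ and $f_U$ are the sums of $E_{kl}$ over the edges of the corresponding color. The constraints give $t_k\ge\|z^k\|_1^2$, so every $E_{kl}$ is nonnegative on the feasible set.

The leader's variable is $x=(\delta,\xi)$, with $\delta\in[0,1]$ and $\xi$ in a small closed ball of tuples of polynomials in $y$. These polynomials are added to the model functions. Put $d=2N+10$.

- For (a), take $\xi\in\mathcal Q^{m_1+2}$. Then $n_1=1+(2n+3)(3n+2)\le9n^2=n_2^2$. Given a small $p$, set $x_\delta=(\delta,-p)$.
- For (b), allow all polynomials of degree less than $d$, and also add $|y|^d$ to $f_L$, $f_U$ and each $g_k^\pm$. Let $e(x,y)$ be a perturbation that is small in $C^d$. By Brouwer's theorem, for each $\delta$ there is $\xi$ equal to minus the Taylor polynomial of degree $d-1$ of $e(\delta,\xi,\cdot)$ at $0$. Set $x_\delta=(\delta,\xi)$.

At $\xi=0$ the unperturbed constraints are convex and have a Slater point. By compactness, the Mangasarian–Fromovitz condition persists for small $\xi$ and small perturbations.

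In both cases, at $x_\delta$ each of $f_L,f_U,g_k^\pm$ equals its model plus a nonnegative remainder. The derivatives of this remainder of order $j=0,1,2$ are $O(|y|^{d-j})$. In particular, $V_L(x_\delta)\ge0$ and $V_U(x_\delta)\ge0$.

*Step 2: a point with small residual.* Let $h_k$ be the length of the shortest directed path from $o$ to $k$. Define $y_\delta$ by

$$
z^k=\delta^{7+h_k}(1,0),\qquad t_k=\delta^{14+2h_k}.
$$

The model constraints hold at $y_\delta$, and $E_{kl}=(\delta^{8+h_k}-\delta^{7+h_l})^2$. This vanishes except on the last edge of the long path, where it is at most $\delta^{2N+14}$. The remainders are $O(\delta^{7d})$. Hence

$$
r(x_\delta,y_\delta)\le C\delta^{2N+14}.
$$

It remains to prove that $\operatorname{dist}((x_\delta,y_\delta),\Omega)\ge c\tau$ for small $\delta$, where $\tau=\delta^7$. Suppose instead that, along a sequence $\delta\to0$, there are points $(x',y')\in\Omega$ at distance $o(\tau)$ from $(x_\delta,y_\delta)$.

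*Step 3: what each endpoint requires.* For $\varphi\in\{f_L,f_U,g_k^\pm\}$ put

$$
\tilde\varphi(v)=\varphi(x',y'+v)-\varphi(x',y'),\qquad v=(z,t),\quad|v|\le\delta .
$$

Since $|y'|=O(\tau)$, this function is within $O(\tau)$ of the model function in the $C^2$ norm. If all $\tilde g_k^\pm(v)\le0$, then $y'+v\in\Xi(x')$, and so $\tilde f_L(v)\ge0$ and $\tilde f_U(v)\ge0$.

For $|z|\le\delta/2$, solve the equations $\tilde g_k^++\tilde g_k^-=0$ for $t=t(z)$. Put

$$
B_k(z)=\tfrac12(\tilde g_k^+-\tilde g_k^-)(z,t(z)),\qquad A=DB(0).
$$

Both $t$ and $B$ vanish at $0$. In the $C^2$ norm, $t_k(z)=|z^k|^2+O(\tau)$ and $B_k=B_k^0+O(\tau)$. Moreover, $\partial B_o/\partial z^o_2(0)=2\tau+o(\tau)$, so

$$
A\ne0. \tag{7}
$$

The matrix $A$ is the same for both endpoints.

Let $a_k=\delta$ if $k$ is the tail of its $L$-edge, and $a_k=1$ if it is the head. For a large constant $C_1$, increasing each $t_k(z)$ by $|B_k(z)|+C_1\tau\sum_l|B_l(z)|$ makes all $\tilde g_k^\pm$ nonpositive. Therefore, for some $C_2$,

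$$
\tilde f_L(z,t(z))+\sum_k(a_k^2+C_2\tau)|B_k(z)|\ge0 .
$$

Apply Lemma 9, with $\ell=0$, in the variables $\hat z^k=a_kz^k$. The functions are $\tilde f_L(z,t(z))$ and $(a_k^2+C_2\tau)B_k$, and the couples are the $L$-edges. The Hessian errors are $O(\tau/\delta^2)=O(\delta^5)$. The Jacobian is

$$
D_1AD_2^{-1}=O(\delta^6),\qquad D_1=\operatorname{diag}(a_k^2+C_2\tau),\quad D_2=\operatorname{diag}(a_k).
$$

So the hypotheses hold with $\omega=\delta^{5/2}$, $R=\delta^2/2$ and a constant $K$ independent of $\delta$.

With $T$ and $s_k$ from the lemma, put $T_L=D_1TD_1^{-1}$ and $u_k^L=s_k/a_k^2$. Then $T_L=\mathrm{Id}+O(\delta^{1/2})$ and

$$
c\,\delta\max_ku^L_k|\mu_k|\le|A^\top T_L\mu|\le C\max_ku^L_k|\mu_k|\qquad(\mu\in\mathbb R^n). \tag{8}
$$

Since the $s_k$ are equal on couples,

$$
u^L_l=\delta^2u^L_k\qquad\text{on every $L$-edge }k\to l. \tag{9}
$$

The same argument gives $T_U$ and $u^U$ satisfying (8) and (9) for the color $U$.

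*Step 4: going around the cycle.* Let $e_k$ be the $k$th unit vector, and write $T_Le_k=T_U\mu$. For small $\delta$ we have $\mu_k\ge1/2$. The upper estimate in (8) for $L$ and the lower estimate for $U$ give the first of the symmetric inequalities

$$
u_k^U\le C\delta^{-1}u_k^L,\qquad u_k^L\le C\delta^{-1}u^U_k. \tag{10}
$$

Start from any of the numbers $u=u_k^L$ or $u=u^U_k$. Travel once around the cycle, forward along the long path and backward along the short one. Use (9) on each edge and (10) at each vertex. We obtain

$$
u\le C\,\delta^{2(3N+2)}\,\delta^{-2N}\,\delta^{-(4N+2)}\,u=C\delta^2u .
$$

For small $\delta$, all these numbers therefore vanish. By (8), $A=0$, which contradicts (7). □

We can now state the two-sided estimate. Consider all problems satisfying Assumptions 1 and 2 with at most $n_1$ leader variables, $n_2$ follower variables and $m_1$ follower constraints. Let $\theta^*(n_1,n_2,m_1)$ be the supremum of the $\theta\in(0,1]$ such that, for each of these problems, $(\mathrm{IVP}^p)$ satisfies $\mathrm{EB}(\theta)$ for almost every sufficiently small $p$.

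**Corollary 11.** *For all $n_1,n_2,m_1\ge1$ and $\nu=\min\{\sqrt{n_1},n_2,m_1\}$,*

$$
\frac1{8\nu+7}\le\theta^*(n_1,n_2,m_1)\le\frac{42}{\nu}.
$$

*Proof.* The first inequality follows from Theorem 6. The second is trivial for $\nu<18$. Otherwise apply Theorem 10(a) with $N=\lfloor(\nu-6)/12\rfloor$. That problem meets the size restrictions, and $7/(2N+14)\le42/\nu$. □

## 4. Conclusion

For tame problems on compact sets with $C^3$ lower-level data, the reformulation by two value functions generically satisfies a Hölder error bound without any constraint qualification. For our quadratic perturbations, the best guaranteed exponent has order $1/\min\{\sqrt{n_1},n_2,m_1\}$. Over problems satisfying LICQ, it is exactly $1/3$. When the leader has enough variables, no other scheme of small smooth perturbations can remove the decay in $n_2$ and $m_1$.

The numerical constants in Corollary 11 are not claimed to be optimal. The constant $C$ in the error bound depends on the problem and the perturbation, and we have not estimated it. It also remains open whether Theorem 6 holds for $C^\infty$ data without tameness.

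## References

[1] Y. Beck, D. Bienstock, M. Schmidt and J. Thürauf, On a computationally ill-behaved bilevel problem with a continuous and nonconvex lower level. *J. Optimiz. Theory Appl.* **198** (2023) 428–447.

[2] A. Ben-Tal, Second-order and related extremality conditions in nonlinear programming. *J. Optimiz. Theory Appl.* **31** (1980) 143–165.

[3] J.M. Borwein and D. Preiss, A smooth variational principle with applications to subdifferentiability and to differentiability of convex functions. *Trans. Amer. Math. Soc.* **303** (1987) 517–527.

[4] F.H. Clarke, Optimization and Nonsmooth Analysis. Wiley, New York (1983).

[5] J.F. Clauser, M.A. Horne, A. Shimony and R.A. Holt, Proposed experiment to test local hidden-variable theories. *Phys. Rev. Lett.* **23** (1969) 880–884.

[6] U. Deepan, P. Kumam and P. Chaipunya, Stability of ideal Nash equilibrium points in generalized multi-criteria games, interval-valued games, and existence in single-leader–multi-follower problems. Preprint arXiv:2610.41439 (2026).

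[7] S. Dempe, N.A. Gadhi and M. Ohda, On interval-valued bilevel optimization problems using upper convexificators. *RAIRO-Oper. Res.* **57** (2023) 1009–1025.

[8] L. van den Dries, Tame Topology and O-minimal Structures. Cambridge University Press, Cambridge (1998).

[9] D. Drusvyatskiy, A.D. Ioffe and A.S. Lewis, Generic minimizing behavior in semialgebraic optimization. *SIAM J. Optim.* **26** (2016) 513–534.

[10] R. Henrion and T. Surowiec, On calmness conditions in convex bilevel programming. *Appl. Anal.* **90** (2011) 951–970.

[11] A.D. Ioffe, A Sard theorem for tame set-valued mappings. *J. Math. Anal. Appl.* **335** (2007) 882–901.

[12] V. Jeyakumar, J.B. Lasserre, G. Li and T.S. Pham, Convergent semidefinite programming relaxations for global bilevel polynomial optimization problems. *SIAM J. Optim.* **26** (2016) 753–780.

[13] X. Jiang, C. He, M. Hong and S. Zhang, On the nature of regularity assumptions in bilevel optimization with constrained lower-level problem. Preprint arXiv:2605.14409 (2026).

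[14] R. Ke, W. Yao, J.J. Ye and J. Zhang, Generic property of the partial calmness condition for bilevel programming problems. *SIAM J. Optim.* **32** (2022) 604–634.

[15] Z.-Q. Luo, J.-S. Pang, D. Ralph and S.-Q. Wu, Exact penalization and stationarity conditions of mathematical programs with equilibrium constraints. *Math. Program.* **75** (1996) 19–76.

[16] J.J. Ye and D.L. Zhu, Optimality conditions for bilevel programming problems. *Optimization* **33** (1995) 9–27.
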